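\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\RR{\mathbb{R}}
\def\one{\mathbf{1}}
\def\CC{\mathcal{C}}
\def\supp{\operatorname{supp}}
\def\dist{\operatorname{dist}}
\def\sA{\mathsf{A}}
\def\sB{\mathsf{B}}
\def\sD{\mathsf{D}}
\def\sR{\mathsf{R}}
\def\sS{\mathsf{S}}

\begin{document}

\begin{center}
{\large\bf Worst-case completion times of symmetric threshold-linear networks:\\
towers of exponential height}
\medskip

{\small Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Symmetric threshold-linear networks store patterns as the supports of stable fixed points.
Curto and Morrison proved that these supports form an antichain, and concluded that such a
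network cannot get stuck in a subset or superset of a stored pattern. In this work, we ask how far
this guarantee can be made quantitative. We show that a symmetric network of $n$ neurons with
bounded activity, started from a uniformly random cue, settles with probability at least $1-1/s$
within a time given by a tower of fewer than $2^n$ exponentials of $s$, for all large $s$. We then
construct networks with zero diagonal that need a tower of height $2^{n/16-O(1)}$. The worst-case
height is thus $2^{\Theta(n)}$. We also construct inhibitory networks, with five fixed nonzero
weights and at most five connections per neuron, in which \emph{every} sufficiently weak cue gets
stuck in a proper superset of a stored pattern, for a time given by a tower of height $n/5-O(1)$.
Both constructions place a neuron exactly at threshold at a fixed point. Without such ties, and for
all the binary-synapse networks of Curto and Morrison, the completion time has an exponential tail.
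The upper bounds rest on a monotone Rayleigh quotient, which prevents a typical trajectory from
making two separate long stays in the same linear region.
\end{abstract}

{\footnotesize\tableofcontents}

\section{Introduction}

In this work, we study how long a threshold-linear network takes to reach a fixed point. The
firing rates $x_1,\ldots,x_n\ge 0$ evolve according to
\begin{equation}\label{eq:network}
\frac{dx_i}{dt}=-x_i+\Big[\sum_{j=1}^n W_{ij}x_j+\theta\Big]_+,\qquad i\in[n],
\end{equation}
where $[y]_+=\max\{y,0\}$, the matrix $W$ is symmetric, and all neurons receive the same drive
$\theta>0$. Rescaling $x$, we take $\theta=1$. A \emph{stored pattern} is the support of a stable
(that is, asymptotically stable) fixed point.

Building on the theory of permitted sets \cite{HSS}, Curto and Morrison proved that if $W$ is
symmetric with zero diagonal, then no stored pattern contains another \cite[Theorem 1.1]{CM}. They
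interpret this as a guarantee for pattern completion: activity cannot get stuck in a subpattern or
a superpattern. Their theorem concerns stable fixed points, whereas a memory must be read out at a
finite time. Their simulations, for example, stop after $50$ time constants.

In this paper, we determine what kind of finite-time guarantee is possible. The rest of this
section states our main results, Theorems~\ref{thm:height} and~\ref{thm:stuck}, and an application
to binary synapses. Section~\ref{sec:prelim} sets up notation and two monotone quantities.
Section~\ref{sec:switching} restricts the way a trajectory can move between linear regions.
Section~\ref{sec:slow} constructs the slow networks, and Section~\ref{sec:proofs} assembles the
proofs.

\subsection{Completion times of threshold-linear networks}

A \emph{cue} is an initial condition $x(0)\in[0,1]^n$. We call a network \emph{bounded} if the
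trajectories of all cues remain in one bounded set. Inhibitory networks ($W_{ij}\le0$) are bounded,
since they leave $[0,1]^n$ invariant. In a bounded symmetric network, the trajectory of every cue
converges to a fixed point $x(\infty)$ (see Proposition~\ref{prop:pieces}). Its \emph{completion
time} is
$$T=\inf\{t\ge 0 \mid \|x(t')-x(\infty)\|_\infty\le 1/4 \text{ for all } t'\ge t\}.$$

A cue very close to the stable manifold of a saddle can have an arbitrarily large completion time,
even when $n=2$. To discount such cues, we choose the cue uniformly at random and examine the tail
of $T$. Let $\exp_0(s)=s$ and $\exp_{h+1}(s)=e^{\exp_h(s)}$.

\begin{definition}
The \emph{height} of a bounded symmetric network is the least integer $h\ge0$ such that
$$\Pr[\,T>\exp_h(s)\,]\le 1/s\quad\text{for all sufficiently large } s.$$
\end{definition}

\noindent How large $s$ must be is allowed to depend on $W$. In particular, a network does not gain
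height merely by having small eigenvalues.

\subsection{Summary of main results}

It is not clear from the definition that the height is finite, or that it can be positive. Our
first main result shows that its largest value on $n$ neurons is $2^{\Theta(n)}$.

\begin{theorem}[Exponential height]\label{thm:height}
\leavevmode
\begin{itemize}
\item[(a)] Every bounded symmetric network on $n$ neurons has height less than $2^n$.
\item[(b)] For each $m\ge1$, there is a bounded symmetric network with zero diagonal on $n=16m+6$
neurons whose height is at least $h=2^{m+1}-2$. More precisely, for some $c>0$ and all large $s$,
$$\Pr[\,T>\exp_h(s)\,]\ge c/s.$$
\end{itemize}
\end{theorem}

\noindent The proof is given in Section~\ref{sec:proofs}. Adding isolated neurons extends (b) to
all $n\ge22$, with $m=\lfloor (n-6)/16\rfloor$. Part (a) relies on
Proposition~\ref{prop:noreturn}, which shows that each set of active neurons contributes at most
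one exponential.

The source of the delay is a resonance. The rate of a silent neuron decays like $e^{-t}$. An
active neighbor with no self-connection relaxes at the same rate, and therefore returns a signal of
order $te^{-t}$. Suppose the silent neuron would otherwise sit exactly at threshold, and that it
was inhibited until time $t_0$. What remains of this inhibition is of order $e^{t_0-t}$, and the
returning signal overtakes it only at $t\approx e^{t_0}$. Part (b) uses a binary counter to repeat
this step exponentially many times.

The counter has weights of both signs and of very different sizes, and we prove it slow only on a
small set of cues. Our second main result has none of these features, at the price of a tower of
linear height. It also shows that the network can be stuck in precisely a superpattern.

\begin{theorem}[Getting stuck in a superpattern]\label{thm:stuck}
There is an absolute constant $\gamma$ such that, for each $m\ge2$, there is a symmetric network
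with zero diagonal on $n=5m+7$ neurons with the following properties. Its nonzero weights lie in
$\{-\frac13,-\frac56,-2,-\frac\gamma2,-\gamma\}$, and each neuron has at most five connections.
\begin{itemize}
\item[(i)] There are exactly two stable fixed points, with supports of the form $\tau\cup\{y\}$
and $\tau\cup\{y'\}$. There is an unstable fixed point $x^\circ$ with support $\tau\cup\{y,y'\}$.
\item[(ii)] Every cue in $[0,\gamma^{-2}]^n$ with $x_y(0)>x_{y'}(0)$ converges to the stable
fixed point with support $\tau\cup\{y\}$, and likewise with $y$ and $y'$ exchanged.
\item[(iii)] For every cue in $[0,\gamma^{-2}]^n$, there is a time $t_*\ge\exp_m(1)$ such that
$$\|x(t)-x^\circ\|_\infty\le e^{-t_*/7}\quad\text{for all } t\in[\tfrac54t_*,\tfrac32t_*].$$
\end{itemize}
\end{theorem}

\noindent If we rescale so that $\theta=\gamma^2$, the theorem covers all $2^n$ binary cues. Given
any fragment of $\tau\cup\{y\}$ that contains $y$, the network returns the correct pattern, but it
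first spends a tower of time constants in a superpattern. Thus no time bound that is a tower of
fixed height in $n$ can be added to the antichain theorem, even for inhibitory networks with a
fixed finite set of weights.

Transients of length exponential in $n$ are classical for symmetric networks in discrete time
\cite{HL,GM}. The closest earlier work is that of \v{S}\'ima and Orponen \cite{SO1,SO2}, who
obtained them for continuous-time symmetric networks with saturated-linear units by simulating a
binary counter. We borrow from them the counter, and the use of separated scales to make symmetric
connections act in one direction. Chains of saddles are known to slow gradient descent by a
constant factor per saddle \cite{Du}. In our networks, each stage exponentiates the delay. On the
side of upper bounds, Balavoine, Romberg and Rozell \cite{BRR} proved that a related symmetric
network eventually stops switching, provided that no neuron is at threshold in the limit. Neurons
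at threshold are the main difficulty here, and Proposition~\ref{prop:pieces} allows them.

\subsection{Application: networks with binary synapses}

Say that a fixed point $x^*$ with support $\sigma$ has a \emph{tie} if $I-W_\sigma$ is positive
semidefinite and $(Wx^*)_i+1=0$ for some $i$. The second requirement corresponds to condition (b)
in the definition of ``fine-tuned'' in \cite{CM}. The antichain theorem holds with or without
ties, but ties are necessary for positive height.

For a simple graph $G$ and parameters $0<\varepsilon<1$ and $\delta>0$, let
$W(G,\varepsilon,\delta)$ have zero diagonal, weight $-1+\varepsilon$ on edges, and weight
$-1-\delta$ on non-edges. Its stored patterns are the maximal cliques of $G$
\cite[Theorem 1.3]{CM}. The place field decoders of \cite{CM} have this form.

\begin{corollary}\label{cor:binary}
If a bounded symmetric network has no fixed point with a tie, then $\Pr[T>t]\le Ce^{-t/C}$ for a
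constant $C$ depending on $W$. This applies to $W(G,\varepsilon,\delta)$ for all $G$,
$0<\varepsilon<1$ and $\delta>0$. In these graph networks, almost every cue converges to a fixed
point supported on a maximal clique.
\end{corollary}

\noindent We do not estimate how $C$ depends on $G$. We also leave open the base of the
exponential in Theorem~\ref{thm:height}, which lies between $2^{1/16}$ and $2$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\one$ be the all-ones vector and $|\cdot|$ the Euclidean norm. We write $W_\sigma$ for a
principal submatrix, and identify $\RR^\sigma$ with the vectors in $\RR^n$ that vanish outside
$\sigma$. The vector of \emph{inputs} is $v=Wx+\one$, and we put $p=[v]_+$. Then
\begin{equation}\label{eq:v}
\dot x=-x+p,\qquad \dot v=-v+Wp+\one .
\end{equation}
Neuron $i$ is \emph{off} if $v_i\le0$. Note that $e^tx_i$ is nondecreasing, and is constant while
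$i$ is off. The \emph{chamber} $\CC_\sigma$ is the set of states with $v_i\ge0$ for $i\in\sigma$
and $v_i\le0$ for $i\notin\sigma$. We define
$$\Phi(q)=\one^Tq-\tfrac12q^T(I-W)q,$$
and let $\Phi_\sigma$ be the restriction of $\Phi$ to $\RR^\sigma$. Being quadratic, $\Phi_\sigma$
has at most one critical value.

In this section and the next, the network is bounded and symmetric, and trajectories start at
cues. The letters $c$ and $C$ denote positive constants that depend only on $W$, and may change
from line to line.

\subsection{Solutions within a chamber}\label{sec:chamber}

Fix $\sigma$, and let $\Pi_\lambda$ be the orthogonal projection of $\RR^n$ onto the
$\lambda$-eigenspace of $W_\sigma$ in $\RR^\sigma$. (It is zero if $\lambda$ is not an eigenvalue.)
In $\CC_\sigma$ we have $\dot p=(W_\sigma-I)p+\one_\sigma$. If $\Pi_1\one\ne0$, then $\Pi_1p$ moves
with constant nonzero velocity, so a stay in $\CC_\sigma$ lasts at most $C$.

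Suppose that $\Pi_1\one=0$. After $t$ units of time in $\CC_\sigma$, starting from a state $z$,
\begin{align}
p(t)&=\bar p+\sum_{\lambda\ne1}e^{(\lambda-1)t}\xi^\lambda,\label{eq:p-modes}\\
v(t)&=w+\sum_{\lambda\ne0,1}\lambda^{-1}e^{(\lambda-1)t}\,W\xi^\lambda
+e^{-t}\,(tW\xi^0+\zeta).\label{eq:v-modes}
\end{align}
Here
$$\xi^\lambda=\Pi_\lambda\Big(Wz-\frac{\lambda}{1-\lambda}\one\Big),\qquad
\bar p=\Pi_1Wz+\sum_{\lambda\ne1}\frac{\Pi_\lambda\one}{1-\lambda},\qquad w=W\bar p+\one,$$
and $\zeta$ is determined by $v(0)=Wz+\one$. All of these are affine functions of $z\in\RR^n$.

For $\lambda\ne1$, let $E_\lambda$ be the range of $z\mapsto\xi^\lambda$. This is the whole
$\lambda$-eigenspace if $\lambda\ne0$, and a linear subspace of it if $\lambda=0$. Let $E_1$ be the
$1$-eigenspace. The point $\bar p$ is a critical point of $\Phi_\sigma$, so $w_\sigma=\bar
p_\sigma$, and it ranges over a translate of $E_1$.

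\subsection{Two monotone quantities}\label{sec:monotone}

For disjoint sets $F,J\subseteq[n]$, let $M=W_{F\cup J}$. Let $\pi$ apply $[\;]_+$ to the
coordinates in $J$ and leave those in $F$ unchanged. We consider the \emph{affine} and
\emph{homogeneous} systems on $\RR^{F\cup J}$,
$$\dot v=-v+M\pi(v)+\one\qquad\text{and}\qquad \dot u=M\pi(u).$$
The network is the affine system with $F=\emptyset$ and $J=[n]$. We consider only those solutions
of affine systems that obey the bound on $|v|$ valid for the network. The following three
operations are checked directly from the equations.

\begin{itemize}
\item \emph{Reduction.} If a coordinate $i\in J$ is nonnegative throughout a time interval, we may
move $i$ to $F$ on that interval. If it is nonpositive throughout, we may delete it.
\item \emph{Centering.} If $w$ is an equilibrium of the affine system with $w_J=0$, then
$u=e^t(v-w)$ solves the homogeneous system, and $u_J=e^tv_J$.
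\item \emph{Projection.} If $V\subseteq\RR^F$ is an $M$-invariant subspace and $u$ solves the
homogeneous system, then so does its orthogonal projection $u^\perp$ onto $V^\perp$. Moreover,
$u^\perp_J=u_J$ and $\pi(u^\perp)=\pi(u)^\perp$.
\end{itemize}

If $\pi(u)$ vanishes at one time, then $u$ is constant. Excluding this case, we attach to each
solution a curve $q(t)$, a number $\phi(t)$ and a finite set $\Lambda$:
\begin{center}
\begin{tabular}{l|l|l|l}
 & $q$ & $\phi$ & $\Lambda$\\ \hline
affine & $\pi(v)$ & $\Phi(q)$ & the critical values of all $\Phi_\sigma$\\
homogeneous & $\pi(u)/|\pi(u)|$ & $q^TMq$ & the eigenvalues of all $W_\sigma$
\end{tabular}
\end{center}
A \emph{$\rho$-plateau} is a maximal time interval on which $|\phi-\lambda|\le\rho$ for a given
$\lambda\in\Lambda$.

The next lemma is a piecewise quadratic form of \L ojasiewicz's argument, which has been applied
to piecewise linear networks in \cite{FT}. Applying such an argument to the direction of a
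trajectory is familiar from the proof of Thom's gradient conjecture \cite{KMP}.

\begin{lemma}\label{lemma:plateau}
In both systems, $\phi$ is nondecreasing. For all sufficiently small $\rho>0$, the curve $q$ has
length at most $C\sqrt\rho$ on each $\rho$-plateau, and the total time spent outside the
$\rho$-plateaus is at most $C/\rho$.
\end{lemma}

\begin{proof}
The curve $q$ is locally Lipschitz, and a nonnegative function has derivative zero at any zero
where it is differentiable. Hence for almost every $t$, with $\sigma=F\cup\{i\in J\mid q_i>0\}$,
\begin{equation}\label{eq:qdot}
\dot q=(Mq+\one-q)_\sigma\quad\text{(affine)},\qquad
\dot q=(Mq-\phi q)_\sigma\quad\text{(homogeneous)}.
\end{equation}
This gives $\dot\phi=|\dot q|^2$ and $\dot\phi=2|\dot q|^2$, respectively.

We claim that $|\dot q|^2\ge c\dist(\phi,\Lambda)$. In the affine case, $\dot
q=\nabla\Phi_\sigma(q)$. If $\Phi_\sigma$ has a critical point, the claim follows by diagonalizing
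about that point. If it has none, then its gradient is bounded away from zero, while $\phi$ is
bounded. In the homogeneous case, let $X$ be a random variable equal to $\lambda$ with probability
$|\Pi_\lambda q|^2$. It has mean $\phi$ and variance $|\dot q|^2$. If $\phi$ lies between
consecutive elements $\lambda<\lambda'$ of $\Lambda$, then $(X-\lambda)(X-\lambda')\ge0$. Taking
expectations gives $|\dot q|^2\ge(\phi-\lambda)(\lambda'-\phi)$, which proves the claim.

Outside the plateaus we now have $\dot\phi\ge c\rho$, and $\phi$ is bounded. On the plateau of
$\lambda$ we have $|\dot q|\le\dot\phi/\sqrt{c|\phi-\lambda|}$ where $\phi\ne\lambda$, and $\dot
q=0$ almost everywhere else. Integrating gives the bound on the length.
\end{proof}

\section{Switching between chambers}\label{sec:switching}

\subsection{A uniform decomposition of trajectories}

\begin{proposition}\label{prop:pieces}
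There is an $N$, depending only on $W$, with the following property. For every cue, $[0,\infty)$
can be cut into at most $N$ intervals, each of which has length at most $N$ or is spent in a single
chamber. In particular, the trajectory eventually remains in one chamber, and it converges. If the
last interval begins at $t_\infty$, then $T\le t_\infty+C$.
\end{proposition}

\begin{proof}
We prove the corresponding statement for all the systems of Section~\ref{sec:monotone}, on
arbitrary time intervals. ``In a single chamber'' now means that no coordinate in $J$ takes both
signs. We treat the homogeneous systems first and then the affine ones, each by induction on
$|J|$. The case $J=\emptyset$ is trivial, as are constant solutions.

In the homogeneous case, let $V$ be the span of the eigenvectors of $M$ that lie in $\RR^F$. By
projection we may assume that $q\in V^\perp$. Put $D(q)=Mq$. In the affine case, we may assume
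that there is no equilibrium with $w_J=0$, since otherwise centering reduces the problem to the
homogeneous case. Put $D(q)=Mq+\one$.

By~\eqref{eq:qdot}, the vector $\dot q_F$ is given by a continuous function of $q$. Consider
$$\max\{\,|\dot q_F|,\ \|q_J\|_\infty,\ \|D(q)_J\|_\infty\,\}.$$
If this vanished, then $q$ would be an eigenvector of $M$ in $\RR^F$, or an equilibrium with
$q_J=0$, respectively. We have excluded both. By compactness, the maximum is at least some
constant $r>0$.

Fix $\rho$ so small that on any $\rho$-plateau the curves $q$ and $D(q)$ have length less than
$r$. There are at most $|\Lambda|$ plateaus, and the intervals outside them have bounded length. A
plateau of duration at least $1$ contains a time at which $|\dot q|<r$. At that time some $i\in J$
has $q_i\ge r$ or $|D(q)_i|\ge r$. In the first case, $q_i>0$ on the whole plateau. In the second,
$D(q)_i$ has constant sign there, so $u_i$ (respectively $e^tv_i$) is strictly monotone. Either
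way, we can cut the plateau into at most two intervals on which reduction removes $i$ from $J$.
The induction hypothesis applies to each of them.

On the last interval, $p$ is bounded and is given by~\eqref{eq:p-modes}. Only terms with
$\lambda<1$ can occur, and their coefficients are at most $C$. Since $\dot x=-x+p$, we obtain
$|x(t_\infty+t)-\bar p|\le Ce^{-ct}$.
\end{proof}

\subsection{Typical cues and long stays}

For every $\sigma$ with $\Pi_1\one=0$, list the coordinates of $w$, $\zeta$, $\xi^\lambda$ and
$W\xi^\lambda$. This is a finite list of affine functions of $z$. Call $z$ \emph{$L$-generic} if
each function in the list either vanishes identically or has absolute value at least $e^{-L}$ at
$z$.

\begin{lemma}\label{lemma:generic}
There is a constant $C_0$ such that, for all large $s$, the following holds with probability at
least $1-1/s$: for every integer $k\ge0$, the state $x(k)$ is $L_k$-generic, where
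$L_k=C_0(k+\log s)$.
\end{lemma}

\begin{proof}
In a fixed bounded set, the states that are not $L$-generic have volume at most $Ce^{-L}$. The
vector field is globally Lipschitz, so the map $x(k)\mapsto x(0)$ multiplies volumes by at most
$e^{Ck}$. The probability of failure is therefore at most $\sum_kCe^{Ck-L_k}$, which is at most
$1/s$ if $C_0$ and $s$ are large.
\end{proof}

For the rest of this section we fix a cue as in Lemma~\ref{lemma:generic}. Let $K$ be a large
constant depending on $W$, and let $s$ be large in terms of $W$ and $K$. We say that $(k,\sigma)$
is a \emph{long stay} if the trajectory lies in $\CC_\sigma$ throughout $[k,k+KL_k]$. In that case
$\Pi_1\one=0$, and we use the notation of Section~\ref{sec:chamber} with $z=x(k)$.

\begin{lemma}\label{lemma:stay}
If $(k,\sigma)$ is a long stay, then $I-W_\sigma$ is positive semidefinite and $\bar p=[w]_+$ is a
fixed point of the network. Either the trajectory remains in $\CC_\sigma$ forever, or it leaves by
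time $k+e^{2L_k}$ and $\bar p$ has a tie.
\end{lemma}

\begin{proof}
Write $L=L_k$. An eigenvalue $\lambda>1$ would have $|\xi^\lambda|\ge e^{-L}$, and
then~\eqref{eq:p-modes} at $t=KL$ would contradict boundedness. So $I-W_\sigma$ is positive
semidefinite.

Every nonzero coefficient in~\eqref{eq:v-modes} has absolute value between $e^{-L}$ and $C$.
Consider the most slowly decaying nonzero term of $v_i$, if there is one. For $t\ge KL$, it
outweighs all terms with a smaller exponential rate. It therefore gives the sign of $v_i$ for all
$t\ge KL$, unless it is the term $te^{-t}(W\xi^0)_i$. In that case it gives the sign for all $t\ge
e^{2L}$.

In particular, each nonzero $w_i$ has the sign prescribed by $\sigma$. Since $w_\sigma=\bar
p_\sigma$, this gives $\bar p=[w]_+$. Moreover, the trajectory can leave $\CC_\sigma$ only through
the exceptional case, in which $w_i=0$, and only before $t=e^{2L}$.
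\end{proof}

\subsection{No return after a long stay}

Proposition~\ref{prop:pieces} and Lemma~\ref{lemma:stay} already imply that the height is finite.
The bound $2^n$ comes from the following result. The idea is that the Rayleigh quotient is nearly
the same at the ends of two long stays in one chamber. By monotonicity it is nearly constant in
between, so the leading mode cannot have turned. We then remove that mode and repeat.

\begin{proposition}[No return]\label{prop:noreturn}
If $(k_1,\sigma)$ and $(k_2,\sigma)$ are long stays with $k_1<k_2$, then the trajectory lies in
$\CC_\sigma$ at all times between them.
\end{proposition}

\begin{proof}
Put $t_r=k_r+KL_{k_r}$ for $r=1,2$, and $L=L_{k_1}$. Let $\bar p$, $w$ and $\xi^\lambda$ refer to
the first stay. Call $i$ \emph{settled} if, throughout $[t_1,t_2]$, we have $v_i\ge0$ in case
$i\in\sigma$, and $v_i\le0$ in case $i\notin\sigma$. We must show that all neurons are settled.
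Whenever we show that a neuron is settled, we apply reduction, moving it to $F$ if it lies in
$\sigma$ and deleting it otherwise. Thus $F\subseteq\sigma\subseteq F\cup J$ at every step.

By~\eqref{eq:p-modes} and the choice of $K$, both $p(t_1)$ and $p(t_2)$ are within $e^{-10L}$ of
critical points of $\Phi_\sigma$. These have the same critical value. Lemma~\ref{lemma:plateau}
therefore gives $|p-\bar p|\le Ce^{-5L}$ on $[t_1,t_2]$. We also have $|v(t_1)-w|\le e^{-10L}$ and
$$\tfrac{d}{dt}(v-w)=-(v-w)+W(p-\bar p),$$
so $|v-w|\le Ce^{-5L}$ on $[t_1,t_2]$. By genericity, every $i$ with $w_i\ne0$ is settled. After
reduction we have $w_J=0$. Centering gives a homogeneous solution $u$ with
$\pi(u)=e^t(p-\bar p)$.

We now arrange, for each eigenvalue $\lambda$ of $W_\sigma$ in decreasing order, that
\begin{equation}\label{eq:invisible}
a_J=0\quad\text{and}\quad (Wa)_J=0\qquad\text{for all } a\in E_\lambda .
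\end{equation}
For $\lambda=1$ this already holds. Indeed, if $i\in J$ then $w_i$ vanishes identically in $z$, by
genericity. So $(Wa)_i=0$ for all $a\in E_1$, and $a_i$ is either $(Wa)_i$ or $0$.

Let $\lambda<1$, and suppose that~\eqref{eq:invisible} holds for all larger eigenvalues. We may
assume that $E_\lambda\ne0$. The space $V=\sum_{\mu>\lambda}E_\mu$ lies in $\RR^F$ and is
$M$-invariant, so we may pass to the projection $u^\perp$. At each of $t_1$ and $t_2$, the vector
$\pi(u^\perp)$ is a positive multiple of the sum of the modes $\mu\le\lambda$
in~\eqref{eq:p-modes} for the corresponding stay. (The points $\bar p$ of the two stays differ by
an element of $E_1\subseteq V$.) By genericity and the choice of $K$, the mode $\lambda$ dominates
this sum with relative error at most $e^{-10L}$. Hence $|\phi-\lambda|\le Ce^{-10L}$ at both
times. Lemma~\ref{lemma:plateau} now gives
$$|q-\hat\xi|\le Ce^{-5L}\ \text{ on }[t_1,t_2],\qquad\text{where }
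\hat\xi=\xi^\lambda/|\xi^\lambda|.$$

The nonzero coordinates of $\hat\xi$ and $W\hat\xi$ have absolute value at least $ce^{-L}$. Let
$i\in J$. If $\hat\xi_i\ne0$, then $i\in\sigma$ and $q_i>0$ throughout, so $i$ is settled. If
$(W\hat\xi)_i\ne0$, then $u^\perp_i=e^tv_i$ is monotone on $[t_1,t_2]$. It satisfies the
inequality prescribed by $\sigma$ at both ends, so again $i$ is settled. For each remaining $i\in
J$, genericity shows that $\xi^\lambda_i$ and $(W\xi^\lambda)_i$ vanish identically in $z$. After
reduction, this is~\eqref{eq:invisible}.

Finally, project out the sum of all the $E_\lambda$. Then $\pi(u^\perp)=0$ at $t_1$, so $u^\perp$
is constant. The neurons still in $J$ are therefore settled as well.
\end{proof}

\section{Some slow networks}\label{sec:slow}

Sections~\ref{sec:latch} and~\ref{sec:counter} construct the network for
Theorem~\ref{thm:height}(b). Section~\ref{sec:chain}, which is independent of them, constructs the
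network for Theorem~\ref{thm:stuck}. All connections are symmetric, and unspecified weights are
zero.

\subsection{Latches and timers}\label{sec:latch}

A \emph{latch} with gain $H\ge2$ and margin $0\le\mu\le\frac1{10}$ consists of three neurons: a
\emph{head}, a \emph{brake} and a \emph{booster}. Put $\beta=1-1/H$ and $\alpha=1+\beta+\mu$. The
head is joined to the brake with weight $-\alpha$ and to the booster with weight $\beta$. Only the
head has further connections. A \emph{timer} is a latch with $H=2$ and $\mu=0$.

Let $x$ and $v$ be the rate and input of the head. The brake and the booster have inputs $1-\alpha
x$ and $1+\beta x$. By~\eqref{eq:v},
\begin{equation}\label{eq:latch}
\dot x=-x+[v]_+,\qquad \dot v=-v+f(x)+\iota(t),
\end{equation}
where the \emph{signal} $\iota$ is the weighted sum of the $p_i$ over the other neighbors of the
head, and
$$f(x)=\min\{-\mu+(\alpha^2+\beta^2)x,\ \ 1+\beta+\beta^2x\}.$$
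Note that $\frac52\le\alpha^2+\beta^2<6$, and that the second expression equals
$x+(1+\beta)(1-x/H)$.

Fix $0<\nu\le\frac1{10}$ and $\Gamma\ge1$. We use the following terms:
\begin{itemize}
\item a latch is \emph{lit} if $x,v\ge(1-\nu)H$;
\item a latch with $\mu>0$ is \emph{resting} if $v\le0$ and $x\le\nu\mu/6$;
\item a timer is \emph{held} if $v\le-1/(8\Gamma)$ and $x\le1/(24\Gamma)$.
\end{itemize}
A latch is off if its head is off. An event happens \emph{promptly} if it happens within a time
that depends only on the network.

\begin{lemma}\label{lemma:latch}
Consider a latch in a bounded network, with $x,v\le(1+\nu)H$ and $\iota\le\nu$ at all times.
\begin{itemize}
\item[(i)] A lit latch stays lit while $\iota\ge-\nu$. If $v$ reaches $4$ from below, and
$\iota\ge-\nu$ from then on, then the latch is promptly lit.
\item[(ii)] Let $\mu>0$. A resting latch stays resting while $\iota\le(1-\nu)\mu$. Under a signal
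$\iota\ge(1+\nu)\mu$, the latch is promptly lit.
\item[(iii)] A held timer stays held while $\iota\le-1/(2\Gamma)$. Under a signal $\iota\le-3$, a
latch with $\mu>0$ is promptly resting, and a timer is promptly held.
\item[(iv)] A timer with $x>0$, and with $\iota\ge0$ at all later times, is eventually lit.
\item[(v)] Suppose a timer has $v(t_0)<0<x(t_0)$, and $\iota\le0$ for as long as it remains off.
Then it remains off for a time at least $|v(t_0)|/(6x(t_0))$.
\end{itemize}
\end{lemma}

\begin{proof}
Each of the three statements about staying in a region follows from the sign of $\dot v$ on the
boundary of that region. These signs are strict.

Since $f$ is increasing, the system~\eqref{eq:latch} is cooperative: solutions depend
monotonically on the initial point and on the signal \cite{Smith}. For a constant signal
$\iota_0$, the solution from $(r,r)$, $r\ge0$, increases to an equilibrium if $f(r)+\iota_0>r$,
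and decreases to one if $f(r)+\iota_0<r$. We compare with these solutions.

(i) When $v$ reaches $4$ we have $f(x)\ge4-\nu$, and hence $x\ge1$. Moreover, $f(r)-\nu>r$ for all
$r\in[1,(1-\nu)H]$.

(ii) We have $\dot v\ge-v+\nu\mu$, so $v$ is promptly nonnegative. Moreover, $f(r)+(1+\nu)\mu>r$
for all $r\in[0,H]$.

(iii) For $\iota_0=-3$, the only equilibrium is $(0,-\mu-3)$. The solution with $r=(1+\nu)H$
decreases to it.

(iv) We have $x\ge c'e^{-t}$ for some $c'>0$, so $\frac{d}{dt}(e^tv)\ge e^tf(x)$ is bounded below
by a positive number. Thus $x$ and $v$ are eventually both positive, and $f(r)>r$ on $(0,2)$.

(v) Take $t_0=0$. While the timer is off, $x=x(0)e^{-t}$, and so $e^tv(t)\le v(0)+6x(0)t$.
\end{proof}

Below we often argue that several latches keep their states, each because the others do. This is
justified by considering the first time one of them fails, since the signals are continuous and
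the boundary signs above are strict.

\subsection{A binary counter}\label{sec:counter}

Fix $m\ge1$ and put $\nu=1/(10m)$. Let $\Gamma$ be large in terms of $m$. In this subsection,
$O(\cdot)$ and $o(\cdot)$ refer to $\Gamma\to\infty$.

Level $0$ of the counter consists of a timer $\sD_0$ and a latch $\sS_0$. For $1\le k\le m$, level
$k$ consists of a timer $\sD_k$, four latches $\sA_k,\sB_k,\sS_k,\sR_k$, and a single neuron
$g_k$. This makes $16m+6$ neurons. The latch $\sS_k$ stores the $k$th binary digit. When all lower
digits are $1$, the latch $\sA_k$ detects this and lights $\sB_k$, which erases the lower levels
and releases $\sD_k$ by silencing $g_k$. After a long delay $\sD_k$ lights $\sS_k$, and then
$\sR_k$ shuts down $\sB_k$.

The $r$th latch in the list
$$\sS_0,\ \sA_1,\sB_1,\sS_1,\sR_1,\ \ldots,\ \sA_m,\sB_m,\sS_m,\sR_m$$
has gain $\Gamma^{2r}$. Put $\eta=\Gamma^{-8m-3}$, so that $\eta H\le1/\Gamma$ for every gain $H$.
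The margins are
$$\mu(\sS_k)=\eta,\qquad \mu(\sA_k)=(k-\tfrac12)\eta^2,\qquad
\mu(\sB_k)=\mu(\sR_k)=\tfrac12\Gamma^{-3}.$$
The table lists the connections, where each latch stands for its head. The ``forward'' column is
the signal received by the target when the source has $v=H$ (or $v=1$, for $g_k$). The
``backward'' column bounds the signal received by the source, when all latches have $v\le2H$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l|l|l}
source & target & weight & forward & backward\\ \hline
$\sD_k$ & $\sS_k$ & $\eta$ & $2\eta$ & $O(\Gamma^{-1})$\\
$\sS_l$, $l<k$ & $\sA_k$ & $\eta^2/H(\sS_l)$ & $\eta^2$ & $o(\eta)$\\
$\sA_k$ & $\sB_k$ & $1/(\Gamma H(\sB_k))$ & $\Gamma^{-3}$ & $O(\Gamma^{-1})$\\
$\sS_k$, $k\ge1$ & $\sR_k$ & $1/(\Gamma H(\sR_k))$ & $\Gamma^{-3}$ & $O(\Gamma^{-1})$\\
$\sB_k$ & $g_k$, and all heads in levels $<k$ & $-4/H(\sB_k)$ & $-4$ & $O(\Gamma^{-4})$\\
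$\sR_k$ & $\sB_k$ & $-4/H(\sR_k)$ & $-4$ & $O(\Gamma^{-4})$\\
$g_k$ & $\sD_k$ & $-1/\Gamma$ & $-1/\Gamma$ & $O(\Gamma^{-1})$
\end{tabular}
\end{center}

For any cue, each head starts with $x\le1$ and $v\le2+o(1)$. As long as all latches satisfy
$x,v\le(1+\nu)H$, the positive signals to each head sum to $o(1)$. Since $f(r)-r\le-\nu$ at
$r=(1+\nu)H$, these bounds hold forever. The network is therefore bounded, and
Lemma~\ref{lemma:latch} applies to every latch.

We read off the following facts from the table and the lemma. The first three assume that $\sB_l$
is off for all $l>k$ when they assert that a latch is lit.
\begin{itemize}
\item A lit $\sD_k$ promptly lights $\sS_k$. A resting $\sS_k$ stays resting while $\sD_k$ and (if
$k\ge1$) $\sR_k$ are off.
\item If $\sS_0,\ldots,\sS_{k-1}$ are lit, they send at least $(k-\frac1{10})\eta^2$ to $\sA_k$
and promptly light it. If one of them is off, they send at most $(k-\frac9{10})\eta^2$, so a
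resting $\sA_k$ stays resting while $\sB_k$ is off.
\item A lit $\sA_k$ promptly lights $\sB_k$ if $\sR_k$ is off, and a lit $\sS_k$ promptly lights
$\sR_k$. A resting $\sB_k$ stays resting while $v(\sA_k)\le4$, and a resting $\sR_k$ stays resting
while $v(\sS_k)\le4$.
\item A lit $\sB_k$ or $\sR_k$ makes the total signal at most $-3$ at each of its targets.
\item If $\sB_k$ is lit, then $g_k$ is promptly off and stays off. If $\sB_k$ is off, then
promptly $v(g_k)\ge\frac12$, and this persists.
\end{itemize}

We say that a level $k\ge1$ is
\begin{itemize}
\item \emph{clear} if $\sA_k,\sB_k,\sS_k,\sR_k$ are resting, $v(g_k)\ge\frac12$, and $\sD_k$ is
held;
\item \emph{timing} if $\sA_k,\sB_k$ are lit, $\sS_k,\sR_k$ are resting, and $g_k,\sD_k$ are off;
\item \emph{set} if $\sS_k,\sR_k$ are lit and $\sB_k$ is resting.
\end{itemize}
By the facts above, a clear level $k$ stays clear while some $\sS_l$ with $l<k$ is off. A set
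level $k$ stays set while all $\sB_l$ with $l>k$ are off.

Let $0\le b\le2^{m+1}-2$, and let $k$ be the position of the lowest zero among the binary digits
$b_0,\ldots,b_m$ of $b$. The network is in \emph{phase $b$} if the following hold:
\begin{itemize}
\item each level $l>k$ is set if $b_l=1$ and clear if $b_l=0$;
\item $\sS_0$ is resting and $\sD_0$ is off;
\item if $k\ge1$, then level $k$ is timing, levels $1,\ldots,k-1$ are clear, and $\sD_0$ is held.
\end{itemize}
Phase $b$ persists for as long as $\sD_k$ is off, and during it $\sD_k$ has signal exactly zero.

\begin{proposition}\label{prop:step}
There is a constant $C$, depending only on the network, with the following property. Suppose all
timers have $x>0$, and the network is in phase $b<2^{m+1}-2$ throughout an interval of length
$L\ge C$. Then it is in phase $b+1$ throughout a later interval of length $e^L/C$.
\end{proposition}

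\begin{proof}
Let $k$ and $k'$ be the positions of the lowest zeros of $b$ and $b+1$. We split into two cases.

\emph{Case 1: $k=0$.} Then $k'\ge1$, levels $1,\ldots,k'-1$ are set, and level $k'$ is clear. Let
$t_0$ be the next time at which $v(\sA_{k'})=4$. Until $t_0$, the latches
$\sB_{k'},\sS_{k'},\sR_{k'}$ rest and $\sD_{k'}$ is held. Hence the higher clear levels stay
clear, all $\sB_l$ rest, and the set levels stay set. If $t_0$ were infinite, then $\sD_0$ would
have $\iota\ge0$ forever, and would be lit by Lemma~\ref{lemma:latch}(iv). This would light
$\sS_0$ and then $\sA_{k'}$, a contradiction.

At time $t_0$, the timer $\sD_{k'}$ has been held for a time at least $L$, so it has $x\le e^{-L}$
and $v\le-1/(8\Gamma)$. While it remains off, $\sS_{k'}$ and $\sR_{k'}$ rest, so its signal is
nonpositive and the higher levels are unchanged. By Lemma~\ref{lemma:latch}(v), this lasts until
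at least $t_0+e^L/(48\Gamma)$. Meanwhile, $\sA_{k'}$ is promptly lit by
Lemma~\ref{lemma:latch}(i), and then so is $\sB_{k'}$. Promptly after that, $g_{k'}$ is off and
every latch in a lower level is resting or held. Then, promptly, $v(g_l)\ge\frac12$ for $1\le
l<k'$. This is phase $b+1$.

\emph{Case 2: $k\ge1$.} Then $k'=0$. Let $t_0$ be the next time at which $v(\sS_k)=4$. Until
$t_0$, the latch $\sR_k$ rests, $\sA_k$ and $\sB_k$ are lit, $g_k$ is off, $\sS_0$ rests, $\sD_0$
is held, and all other levels stay clear or set. If $t_0$ were infinite, then $\sD_k$ would have
$\iota\ge0$ forever. It would be lit and would light $\sS_k$, a contradiction.

At time $t_0$, the timer $\sD_0$ has been held for a time at least $L$. As in Case 1, it remains
off, and $\sS_0$ rests, until at least $t_0+e^L/(48\Gamma)$. During this time the clear levels
stay clear and the set levels stay set. Meanwhile, $\sS_k$ is promptly lit, then $\sR_k$ is lit,
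and then $\sB_k$ rests. This is phase $b+1$.

In both cases, phase $b+1$ begins within a bounded time of $t_0$ and lasts until at least
$t_0+e^L/(48\Gamma)$.
\end{proof}

\subsection{An inhibitory chain}\label{sec:chain}

Fix $m\ge2$, and let $\gamma$ be large. In this subsection, $o(1)$ refers to $\gamma\to\infty$,
uniformly in $m$ and in the cue.

For $0\le k\le m$, \emph{stage $k$} consists of a \emph{trigger} $j_k$, two \emph{gates}
$a_k,a_k'$, and two further neurons $c_k,c_k'$. There are also two \emph{twins}, $y$ and $y'$. The
weights are:
\begin{itemize}
\item $-\frac13$ on the four edges of the cycle $a_k,a_k',c_k',c_k$;
\item $-\frac56$ between $j_k$ and each gate of stage $k$;
\item $-\gamma$ between $j_{k+1}$ and each gate of stage $k$, for $1\le k<m$;
\item $-\frac\gamma2$ between each twin and each gate of stages $0$ and $m$;
\item $-2$ between the twins.
\end{itemize}
We call $j_2,\ldots,j_m,y,y'$ the \emph{gated} neurons. Stage $0$ serves only to help silence the
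twins at the start.

Put $A_k=x_{a_k}+x_{a'_k}$ and $\ell_k=\frac56x_{j_k}+\gamma z_k$, where $z_k=x_{j_{k+1}}$ for
$1\le k<m$ and $z_0=z_m=\frac12(x_y+x_{y'})$. The inputs are
\begin{align*}
v_{a_k}&=1-\tfrac13(x_{a'_k}+x_{c_k})-\ell_k, & v_{j_k}&=1-\tfrac56A_k-\gamma A_{k-1},\\
v_{c_k}&=1-\tfrac13(x_{c'_k}+x_{a_k}), & v_y&=1-2x_{y'}-\tfrac\gamma2(A_0+A_m),
\end{align*}
and similarly with primes exchanged. The term $\gamma A_{k-1}$ is absent for $k=0,1$.

Let $\Delta_k=x_{c_k}+x_{c'_k}-A_k$ and $\Theta_k=\frac{12}5-x_{c_k}-x_{c'_k}-A_k$. While the four
inputs on the cycle of stage $k$ are nonnegative, we have
\begin{equation}\label{eq:modes}
\dot\Delta_k=-\Delta_k+2\ell_k,\qquad \dot\Theta_k=-\tfrac53\Theta_k+2\ell_k,\qquad
1-\tfrac56A_k=\tfrac5{12}(\Delta_k+\Theta_k).
\end{equation}
Here $\Delta_k$ is the resonant mode. The \emph{fired state} of stage $k$ is $x_{j_k}=1$,
$x_{a_k}=x_{a'_k}=0$ and $x_{c_k}=x_{c'_k}=\frac34$. In this state the gates have input at most
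$-\frac1{12}$.

\begin{lemma}\label{lemma:fires}
If every trigger has a positive rate at some time, then every stage converges to its fired state.
\end{lemma}

\begin{proof}
The trajectory converges to a fixed point by Proposition~\ref{prop:pieces}. We use induction on
$k$. If $k\ge2$, then the gates of stage $k-1$ are eventually off, so $A_{k-1}=O(e^{-t})$ as
$t\to\infty$.

For a given value of $\ell_k$, the fixed point equations on the cycle define a contraction in the
maximum norm. Their unique solution has $x_{a_k}=x_{a'_k}=\frac45[\frac34-\ell_k]_+$ and
$x_{c_k}=x_{c'_k}=\frac34-\frac14x_{a_k}$. The limit therefore satisfies
$$x_{j_k}=\min\{1,\tfrac43\ell_k\}=\min\{1,\tfrac{10}9x_{j_k}+\tfrac43\gamma z_k\}.$$
So either the limit is the fired state, or it has $x_{j_k}=z_k=0$.

In the second case,~\eqref{eq:modes} holds for all large $t$, and
$\Psi=x_{j_k}+\frac5{12}\Delta_k+\frac14\Theta_k$ tends to $0$. Using $[v]_+\ge v$, we find
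$$\dot\Psi\ge-x_{j_k}+\tfrac43\ell_k-O(e^{-t})\ge-O(e^{-t}),$$
so $e^t\Psi$ is bounded above. On the other hand, $e^t\ell_k\ge\frac56e^tx_{j_k}$ is eventually
bounded below by a positive number. By~\eqref{eq:modes}, $e^t\Delta_k\to\infty$, while
$e^t\Theta_k$ is bounded below. Hence $e^t\Psi\to\infty$, a contradiction.
\end{proof}

From now on the cue lies in $[0,\gamma^{-2}]^n$. All inputs are then positive at time $0$, so
Lemma~\ref{lemma:fires} applies. We first show that the gates win the initial competition.

\begin{lemma}\label{lemma:start}
On $[0,\frac15]$, every gated neuron satisfies $\gamma x_i\le(\frac13+o(1))e^{-t}$. At time
$\frac15$, every gated neuron has negative input, and every gate has rate at least $\frac1{20}$.
\end{lemma}

\begin{proof}
All rates are at most $\gamma^{-2}+t$. Let $Z$ be $\gamma$ times the largest rate of a gated
neuron, and let $X$ be $\gamma$ times the smallest rate of a gate. Gated neurons have input at most
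$1-2X$. For $r=\gamma t\in[0,1]$, gates have input at least $1-Z-o(1)$, and every neuron satisfies
$\frac{d}{dr}(\gamma x_i)=[v_i]_+-o(1)$. Integrating repeatedly, we obtain in turn, up to errors
$o(1)$,
$$Z\le r,\qquad X\ge r-\tfrac12r^2,\qquad Z\le\int_0^1(1-r)^2\,dr=\tfrac13,\qquad
X\ge\tfrac23r .$$
So at $t=1/\gamma$, the gated neurons have input at most $-\frac13+o(1)$.

As long as they remain off and $t\le\frac15$, the gates have input at least
$$1-\tfrac23\cdot\tfrac15-\tfrac56\cdot\tfrac15-\tfrac13-o(1)\ge\tfrac13 .$$
This exceeds their rates, so $X$ increases and the gated neurons do remain off. At time $\frac15$,
each gate has rate at least $\frac13(1-e^{-1/5})>\frac1{20}$.
\end{proof}

Let $T_1=\frac15$. For $2\le k\le m$, let $T_k$ be the first time after $T_1$ at which
$v_{j_k}=0$. Let $T_{m+1}$ be the first time after $T_1$ at which a twin has input zero. These
times are finite by Lemma~\ref{lemma:fires}. The bound on the rate of a gated neuron in
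Lemma~\ref{lemma:start} remains valid up to the corresponding time $T_k$.

\begin{lemma}\label{lemma:tower}
We have $T_1<\cdots<T_{m+1}$, and $A_k(T_k)\ge\frac1{10}$ for $1\le k\le m$. Moreover,
$$T_k\ge\tfrac{\gamma}{20}\,e^{T_{k-1}}\qquad\text{for } 2\le k\le m.$$
\end{lemma}

\begin{proof}
Lemma~\ref{lemma:start} gives $T_1<T_2$ and $A_1(T_1)\ge\frac1{10}$. Let $2\le k\le m$. Up to time
$\min\{T_k,T_{k+1}\}$ we have $\ell_k\le\frac12e^{-t}$. Every rate is at most
$1-(1-\gamma^{-2})e^{-t}$, so the four inputs on the cycle of stage $k$ are at least $\frac13$.
Hence $A_k\ge\frac1{10}$ from $T_1$ until that time, and the neurons gated by stage $k$ have input
at most $1-\gamma/20<0$. This shows that $T_k<T_{k+1}$ and $A_k(T_k)\ge\frac1{10}$.

On $[0,T_k]$, equation~\eqref{eq:modes} gives $e^t\Delta_k\le t+o(1)$ and
$e^t\Theta_k\le\frac{12}5$. Thus $1-\frac56A_k\le(t+2)e^{-t}$. Since $e^tA_{k-1}$ is
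nondecreasing,
$$0=e^{T_k}v_{j_k}(T_k)\le T_k+2-\tfrac\gamma{10}e^{T_{k-1}},$$
which gives the last claim.
\end{proof}

\begin{lemma}\label{lemma:off}
All gates are off from time $T_{m+1}$ on, and $A_k(T_{m+1})\le2/\gamma$ for all $k$.
\end{lemma}

\begin{proof}
Put $t_k=T_{k+1}$ for $1\le k\le m$, and $t_0=T_{m+1}$. At time $t_k$, a neuron gated by stage $k$
has input zero, so $A_k(t_k)\le2/\gamma$. It suffices to show, by induction on $k$, that the gates
of stage $k$ are off from $t_k$ on.

Let $L=\frac13\log\gamma$, and note that $t_k\ge\gamma/20>L$. Since $e^tA_k$ is nondecreasing,
$A_k=o(1)$ on $[t_k-L,t_k]$. For $k\ge2$, the same monotonicity and Lemma~\ref{lemma:tower} give
$t_k-T_k\ge\log(\gamma/20)$. The induction hypothesis then gives $\gamma A_{k-1}\le2e^{T_k-t}=o(1)$
for all $t\ge t_k-L$.

Thus $v_{j_k}=1-o(1)$ on $[t_k-L,t_k]$. On this interval, the rates of $c_k$ and $c'_k$ obey a
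linear system with decay rates $\frac23$ and $\frac43$, equilibrium $(\frac34,\frac34)$, and
forcing $o(1)$. At time $t_k$ the stage is therefore within $o(1)$ of its fired state, and its
gates have input at most $-\frac1{12}+o(1)$. While the gates are off, $A_k$ does not increase and
all these estimates persist. So the gates never turn on again.
\end{proof}

\section{Proof of Theorems~\ref{thm:height} and~\ref{thm:stuck}}\label{sec:proofs}

We begin with the upper bound, which combines the results of Section~\ref{sec:switching}.

\begin{proof}[Proof of Theorem~\ref{thm:height}(a)]
Let $s$ be large, and take a cue as in Lemma~\ref{lemma:generic}. Among the decompositions allowed
by Proposition~\ref{prop:pieces}, choose one with the fewest intervals. Call an interval with left
endpoint $a$ \emph{long} if it contains $[k,k+KL_k]$, where $k=\lceil a\rceil$. A long interval
has length greater than $N$, so it is spent in some chamber $\CC_\sigma$, and $(k,\sigma)$ is a
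long stay. The last interval is long.

If two long intervals had the same $\sigma$, Proposition~\ref{prop:noreturn} would allow us to
merge them with everything in between. So the number $h$ of long intervals other than the last is
less than $2^n$. By minimality, the trajectory eventually leaves the chamber of each of these $h$
intervals, so the second alternative of Lemma~\ref{lemma:stay} applies to them.

Now follow the quantity $Y=t+\log s$, which starts at $\log s$. Across an interval that is not
long, $Y$ grows to at most $CY$. Across each of the $h$ bounded long intervals, it grows to at most
$e^{CY}$. There are at most $N$ intervals, and $C\exp_i(Y)\le\exp_i(CY)$ for $C,Y\ge1$ large.
Therefore
\begin{equation}\label{eq:final}
T\le t_\infty+C\le\exp_h(C\log s).
\end{equation}
For large $s$, this is at most $\exp_{2^n-1}(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:height}(b)]
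Take the counter of Section~\ref{sec:counter}. It is bounded and symmetric, with zero diagonal.
Consider the cues in which every brake has rate in $(0.9,1)$, every booster has rate in $(0,0.1)$,
every head has rate in $(0,r)$, and the head of $\sD_0$ has rate less than $1/(60s)$. Here $r>0$
is a small constant depending on the network. For large $s$, these cues have probability $c/s$.

For such a cue, every head has input less than $-\frac15$, and every $g_k$ has input at least
$\frac12$. The network thus starts in phase $0$. By Lemma~\ref{lemma:latch}(v), this phase lasts
for a time at least $2s$. By Proposition~\ref{prop:step} and induction, phase $b$ lasts for a time
at least $2\exp_b(s)$, for every $b\le h=2^{m+1}-2$ and all large $s$.

During phase $h$ the timer $\sD_0$ is off, so by the end of this period the rate of its head is
less than $1$. Levels $1,\ldots,m$ stay set forever, so $\sD_0$ is eventually lit, and its
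limiting rate is at least $1.8$. Hence $T>\exp_h(s)$.

Replacing $s$ by $\log s$ gives $\Pr[T>\exp_{h-1}(s)]\ge c/\log s>1/s$ for large $s$. The height
is therefore at least $h$.
\end{proof}

We now turn to the inhibitory chain. It remains only to follow the twins.

\begin{proof}[Proof of Theorem~\ref{thm:stuck}]
Take the network of Section~\ref{sec:chain}, and let $\tau$ consist of all $j_k$, $c_k$ and
$c'_k$. There are three fixed points in which all stages are fired, with $(x_y,x_{y'})$ equal to
$(1,0)$, $(0,1)$ and $(\frac13,\frac13)$. Let $x^\circ$ be the third. At the first two, no input
is zero, and the eigenvalues of $W$ on the support are $0$ and $\pm\frac13$. They are therefore
stable.

Put $d=x_y-x_{y'}$. Since $v_y-v_{y'}=2d$, we have $|\dot d|\le|d|$, so $d$ keeps its sign. Near
$x^\circ$ we have $\dot d=d$. Thus $x^\circ$ is unstable, and a trajectory with $d\ne0$ cannot
converge to it. By Lemma~\ref{lemma:fires}, every cue with $d\ne0$ whose triggers become positive
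converges to the stable fixed point selected by the sign of $d$. This proves (ii). Such cues are
dense in $[0,1]^n$, which contains all fixed points. So there are no other stable fixed points,
and (i) follows.

For (iii), let $t_*=T_{m+1}$. Lemma~\ref{lemma:tower} gives $T_2\ge\gamma/20\ge\exp_2(1)$, and
then $t_*\ge\exp_m(1)$. Write $t=t_*+r$, with $0\le r\le t_*/2$. The implied constants below are
absolute. By Lemma~\ref{lemma:off}, $\gamma A_k\le2e^{-r}$ for all $k$. It follows that every
stage is within $O(e^{-2r/3})$ of its fired state.

The twins were off until $t_*$, so $|d(t_*)|\le e^{-t_*}$ by Lemma~\ref{lemma:start}. Hence
$|d(t)|\le e^{-t_*/2}$, and
$$\dot x_y=-x_y+[1-2x_y]_++O(e^{-r}+e^{-t_*/2}).$$
The function $-x+[1-2x]_+$ has slope at most $-1$ and vanishes at $\frac13$. Therefore
$$|x_y-\tfrac13|=O\big((1+r)e^{-r}+e^{-t_*/2}\big),$$
and the same holds for $y'$. For $r\ge t_*/4$, we conclude that
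$\|x(t)-x^\circ\|_\infty=O(e^{-t_*/6})$. Since $t_*\ge\gamma/20$, this is at most $e^{-t_*/7}$
when $\gamma$ is a sufficiently large absolute constant.
\end{proof}

Finally, we return to networks without ties.

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
If no fixed point has a tie, then Lemma~\ref{lemma:stay} shows that $h=0$ in~\eqref{eq:final}.
Thus $\Pr[T>C\log s]\le1/s$ for all large $s$, which is an exponential tail. Applying the same
lemma to the last interval, and letting $s\to\infty$, we see that almost every cue converges to a
fixed point whose support $\sigma$ has $I-W_\sigma$ positive semidefinite.

Let $W=W(G,\varepsilon,\delta)$, and consider any such fixed point. A non-edge gives a principal
minor $1-(1+\delta)^2<0$, so $\sigma$ is a clique. The rates on $\sigma$ are then all equal to
$r=1/((1-\varepsilon)|\sigma|+\varepsilon)$, as in \cite{CM}. A neuron outside $\sigma$ with
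exactly $k$ non-neighbors in $\sigma$ has input $(\varepsilon-k(\varepsilon+\delta))r$. This is
never zero, so there is no tie. At a fixed point it cannot be positive, so $k\ge1$ for each such
neuron, and $\sigma$ is a maximal clique.
\end{proof}

\end{document}
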